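# On the Absence of Local Minima in Backpropagation with Linearly Separable Patterns

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Gori and Tesi proved that the cost of a network with one hidden layer, divided among the outputs, has no local minima when the classes are linearly separable. This paper gives a short proof based on monotonicity. Translating the weights of one hidden neuron along a separating vector either improves every pattern at once or, if the outgoing weight is null, changes the slope of the cost without changing its value. The backpropagation equations, rank conditions, and second derivatives are not needed. The same translation yields, from any initial weights, a path of two straight pieces along which the cost descends to zero. An example shows that the result concerns the error surface and cannot be extended to all, or almost all, gradient trajectories.**

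*Index Terms*—**Backpropagation, error surface, linearly separable classes, local minima, monotonicity.**

## I. Introduction

Backpropagation (BP) trains a network by gradient descent on a cost that is not convex. Suboptimal local minima can occur even without hidden neurons [13], and even for linearly separable patterns if the targets lie inside the range of the squashing function [1]. For networks without hidden neurons, a suitable choice of cost removes the difficulty in the separable case [14], [16].

The main result of Gori and Tesi [4, Theorem 2] is the corresponding guarantee for one hidden layer. Its proof takes six lemmas and a theorem on pyramidal networks. It follows the signs of the delta errors through the layers, estimates second derivatives at saturated outputs, and examines the block structure of the Hessian where the hidden-to-output weights are null.

Several variants have appeared since. Sigmoidal networks with a threshold-type cost are treated in [3]. In [9], a first-order argument covers deep networks, but only at stationary points whose upper weight matrices have full rank, which leaves out the null weights. In [7], leaky rectifiers with the hinge cost are handled by nonsmooth analysis. To our knowledge, the simplest existing route that covers smooth neurons and null weights is that of [8, Theorem 2], where the cost is a smooth hinge. It derives a vector identity from the first- and second-order conditions for a minimum (see also [15]) and then multiplies this identity by a separating vector.

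The proof proposed here does not differentiate with respect to the input weights at all. We translate one neuron along the separating vector and observe that all the patterns respond monotonically. The absence of local minima then reduces to a lemma on two real variables, whose proof takes a few lines.

Two of the ingredients are known. The separating vector has served as a reference direction since the perceptron convergence theorem [11], [14], [16], and it is attached to hidden neurons, with the signs of their outgoing weights, in [2]. The observation that a point close to a local minimum and having the same cost is again a local minimum is used in [5] and [7]. Our contribution is the reduction to monotone functions, after which these two ideas suffice.

Section II fixes the notation. Section III states the theorem, whose complete proof is in the Appendix. Section IV gives an example that delimits its meaning and plays no part in the proof. Sections V and VI contain a discussion and the conclusions.

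## II. Learning in Networks with One Hidden Layer

The learning problem is specified by three objects.

- *Learning Environment.* There are $T$ patterns, divided into $C$ classes. We denote by $x_t\in R^{n+1}$ the input of pattern $t$, extended with a last component equal to 1 in order to account for the thresholds. Its target at output $c$ is $d_c(t)$.

- *Network.* Hidden neuron $j$ has input weights $w_j\in R^{n+1}$. Output $c$ has threshold $b_c$ and is connected to a set $H_c$ of hidden neurons by weights $v_{cj}$. Its activation is
$$a_c(t)=b_c+\sum_{j\in H_c}v_{cj}\,f(w_j\cdot x_t), \tag{1}$$
and its value is $f(a_c(t))$. The squashing function $f$ is differentiable, $f'>0$, and $f$ has finite limits $\underline d$ at $-\infty$ and $\bar d$ at $+\infty$. In particular, $\underline d<f<\bar d$.

- *Cost Index.* The cost is
$$E_T=\sum_{c=1}^{C}\sum_{t=1}^{T} l\big(f(a_c(t))-d_c(t)\big), \tag{2}$$
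where $l$ is differentiable, $l(0)=0$, and $\alpha\, l'(\alpha)>0$ for $\alpha\ne0$.

The quadratic cost is the case $l(\alpha)=\alpha^2/2$. The more general costs of [4, Section V] are also included, since a nonnegative $C^2$ function that vanishes at 0, and whose derivative has no other zero, satisfies our sign condition. In [4], $f$ is further required to be $C^2$ and to obey four asymptotic conditions on $f'$ and $f''$. We do not use these requirements.

## III. Absence of Local Minima

The theorem of [4] is worded as convergence of gradient descent to the absolute minimum $E_T\to0$. At the beginning of Section III of that paper, such convergence is defined to mean that the cost has no local minima. This is part a) of the following statement, and part b) identifies the absolute minimum and shows how to reach it.

*Theorem 1:* Assume the following hypotheses, called PR2 in [4].

- *Network:* The sets $H_1,\dots,H_C$ are nonempty and pairwise disjoint.
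- *Output Coding:* $d_c(t)=\bar d$ if pattern $t$ is in class $c$, and $d_c(t)=\underline d$ otherwise.
- *Learning Environment:* For each class $c$, there is a vector $A_c$ such that $A_c\cdot x_t>0$ if $t$ is in class $c$, and $A_c\cdot x_t<0$ otherwise.

Then:

a) $E_T$ has no local minimum, strict or not.

b) From every point of the weight space there is a path, made of a segment followed by a half-line, along which $E_T$ never increases and tends to 0.

*Proof:* Given in the Appendix. □

No condition is placed on the number of hidden neurons or on the weights. The existence of weights with arbitrarily small cost, which is a standing assumption in [4], is here a conclusion.

Part b) also deals with saturated configurations, which are studied in [4] by asymptotic estimates. However deeply the neurons are saturated, and whether or not the outputs are correct, the cost can be brought toward zero without ever climbing. Thus $E_T$ has infimum 0 on every connected component of every set $\{E_T\le\alpha\}$, and the surface has no suboptimal valley, bounded or unbounded. Descent paths and valleys have been studied under other hypotheses in [10] and [12].

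## IV. An Example of Wrong Saturation

One might read the theorem of [4] as also saying that the iterates of BP have cost tending to zero, except for initial weights attracted by a saddle. The following example shows that this stronger statement is false under the hypotheses of that paper. Escape to infinity from open sets of initial weights has been found for other models as well (see, e.g., [6]).

*Example*

Take the quadratic cost and $f=11\sigma-10$, where $\sigma(a)=1/(1+e^{-a})$. Then $\underline d=-10$, $\bar d=1$, and the asymptotic conditions of [4] hold with all four constants equal to 1. Let
$$x_1=(1,0,1),\qquad x_2=(-1,1,1),\qquad x_3=(-1,-2,1),$$
with classes $\{1,2\}$ and $\{3\}$. These vectors are orthogonal, so $\pm(x_1+x_2-x_3)$ are separating vectors.

Use one hidden neuron per class. The two subnetworks evolve independently, and we follow the first, with weights $w,v,b$. The numbers $z_t=w\cdot x_t$ are coordinates for $w$. Put $(s_1,s_2,s_3)=(1,1,-1)$ and
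$$m_t=s_t\big(b+vf(z_t)\big),\qquad \rho_t=121\,\sigma(m_t)\,\sigma(-m_t)^2 .$$
A batch mode step with learning rate $\epsilon>0$ has increments
$$\Delta b=\epsilon\sum_t s_t\rho_t,\qquad \Delta v=\epsilon\sum_t s_t\rho_tf(z_t),\qquad \Delta z_t=\epsilon s_t\rho_t\,v f'(z_t)\|x_t\|^2. \tag{3}$$
We claim that the iterates never leave the nonempty open set defined by
$$v>\max\{20,242\epsilon\},\quad 0<b<2v,\quad f(z_1)>\tfrac34,\quad f(z_2+1/v)<-9,\quad f(z_3)<-9. \tag{4}$$

In this set, $0<m_1<3v$, $m_2<-7v$, and $m_3>7v$. Hence $\rho_1\ge121e^{-6v}/8$ and
$$\rho_2,\ \rho_3\le121e^{-7v}\le 8e^{-v}\rho_1 .$$
Write $\eta=\epsilon\rho_1$, so that $\eta\le121\epsilon$. Since $v>20$, $|f|<10$, and $f'<3$, (3) gives
$$0<\Delta b<\tfrac43\eta,\qquad \tfrac23\eta<\Delta v<2\eta<v,\qquad \Delta z_1>0>\Delta z_3,$$
and
$$\Delta z_2\le72\,ve^{-v}\eta<\frac{\eta}{3v^2}<\frac{\Delta v}{2v^2}<\frac1v-\frac1{v+\Delta v}.$$
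Therefore $v$, $b$, $2v-b$, and $z_1$ increase, whereas $z_2+1/v$ and $z_3$ decrease. This proves the claim.

It follows that $m_2<-140$ at every step. Pattern 2 is never learned, and $E_T>60$ forever. Moreover, $v\to\infty$, because a bound on $v$ would keep $\Delta v$ bounded away from zero. For every learning rate, then, an open set of initial weights leads to an output saturated at the wrong target. □

The step of [4] that fails here is the comparison of orders at the end of Lemma 3. It regards the terms $f'(a)^2$ of the matched patterns as negligible beside the term $f'(a)$ of the mismatched one. In (4), the term of pattern 1 has order at least $e^{-6v}$, and that of pattern 2 has order at most $e^{-7v}$. The example relies on the asymmetric range of $f$, and we make no claim about trajectories for symmetric functions.

## V. Discussion

The proof in the Appendix differs from that of [4] in three respects.

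1) The sign analysis of the delta errors and their transfer between layers (Lemmas 1, 2, 4, and 5 and Theorem 1 there) are replaced by the fact that a sum of decreasing functions is decreasing.
2) The Hessian analysis at null weights (Lemma 6 there) is replaced by the same fact, applied to one scalar derivative. This also removes the second-order step of [8].
3) The estimates at saturated outputs (Lemma 3 and Remark 1 there) are replaced by an explicit path.

Because it uses less, the argument also proves more. The function of the hidden neurons enters only through its monotonicity. It may be any strictly increasing function, even a discontinuous one, in which case the gradient on which the earlier proofs rest need not exist. Furthermore, only one hidden neuron per class is moved. It is enough that each output have one hidden neuron that feeds no other output, and all the remaining neurons may be shared.

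## VI. Conclusions

The absence of local minima for linearly separable patterns follows from the monotone response of a single hidden neuron to a translation along the separating vector. This proves the theorem of Gori and Tesi under weaker regularity assumptions and provides a descent path to zero cost from any initial weights. Whether gradient descent follows such a path is a separate question, and the answer can be negative.

## Appendix

Lemma 1 concerns a function of two real variables. Theorem 1 follows because the cost has exactly this form on a suitable plane through any point of the weight space.

*Lemma 1:* For $t=1,\dots,T$, let $e_t:R\to R$ be differentiable with $e_t'<0$, let $g_t:R\to R$ be strictly increasing, and let $r_t\in R$. Then
$$\varphi(v,\lambda)=\sum_{t=1}^T e_t\big(r_t+v\,g_t(\lambda)\big) \tag{5}$$
has no local minimum.

*Proof:* As a function of $\lambda$, every term of (5) is strictly decreasing if $v>0$ and strictly increasing if $v<0$. A local minimum must therefore lie on the line $v=0$. Since $\varphi$ is constant on this line, all sufficiently close points of the line are local minima too. Hence
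$$\frac{\partial\varphi}{\partial v}(0,\lambda)=\sum_{t=1}^T e_t'(r_t)\,g_t(\lambda)$$
vanishes on an interval. This is impossible, because every term is strictly decreasing in $\lambda$. □

*Proof of Theorem 1:* Fix any point of the weight space, a class $c$, and a neuron $j\in H_c$. Let $s_t=1$ if $t$ is in class $c$, and $s_t=-1$ otherwise. In terms of the *margin* $m=s_ta_c(t)$, the error of pattern $t$ at output $c$ is
$$e_t(m)=l\big(f(s_tm)-d_c(t)\big).$$
By the output coding, the argument of $l$ has sign $-s_t$ and tends to 0 as $m\to+\infty$. Thus $e_t'<0$, and $e_t(m)\to0$ as $m\to+\infty$.

a) Replace $v_{cj}$ by $v$ and $w_j$ by $w(\lambda)=w_j+\lambda A_c$. Only output $c$ is affected. By (1), its margins become $r_t+v\,g_t(\lambda)$, where $r_t$ is constant and
$$g_t(\lambda)=s_t\,f\big(w_j\cdot x_t+\lambda\,A_c\cdot x_t\big).$$
Each $g_t$ is strictly increasing, because $A_c\cdot x_t$ has sign $s_t$. On this plane, $E_T$ therefore equals (5) plus a constant. By Lemma 1, the given point is not a local minimum.

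b) Choose $\kappa=\pm1$ with $\kappa v_{cj}\ge0$. First keep $v=v_{cj}$ and move $\lambda$ from 0 in the direction $\kappa$, so that no margin decreases. Stop when $|\lambda|$ is so large that $w(\lambda)\cdot x_t$ has sign $\kappa s_t$ for all $t$.

Next add $\kappa\mu$ to $v_{cj}$ and subtract $\kappa\mu f(0)$ from $b_c$, with $\mu$ going from 0 to $+\infty$. The margin of pattern $t$ grows at the constant rate
$$\kappa s_t\big[f(w(\lambda)\cdot x_t)-f(0)\big]>0,$$
so every error at output $c$ decreases to 0. Different outputs depend on disjoint sets of weights. We can therefore make the first move for all classes simultaneously, and then the second, which gives the required path. □

The two remarks below are not needed for the theorem.

*Remark 1:* If $f$ and $l$ are $C^2$, the description of the stationary points in [4, Lemmas 5 and 6] can also be read from (5). We have $\partial\varphi/\partial\lambda=vq$, where
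$$q(v,\lambda)=\sum_t e_t'\big(r_t+vg_t(\lambda)\big)\,g_t'(\lambda)<0 .$$
At a stationary point, this forces $v=0$. Then $\partial^2\varphi/\partial\lambda^2=0$ and $\partial^2\varphi/\partial v\,\partial\lambda=q$, so the Hessian of $\varphi$ has determinant $-q^2<0$. Since $c$ and $j$ were arbitrary, every stationary point of $E_T$ has all its hidden-to-output weights null, and its Hessian has eigenvalues of both signs.

*Remark 2:* Differentiability of the $e_t$ cannot simply be dropped from Lemma 1. Take $T=2$, $r_1=r_2=0$, $g_1(\lambda)=\lambda+1$, $g_2(\lambda)=\lambda-1$, and the strictly decreasing errors $e_1(m)=e_2(m)=|m|/2-m$. Then $\varphi=|v|-2v\lambda$ for $|\lambda|\le1$, and the origin is a local minimum.
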